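\documentclass[letterpaper, onecolumn, 12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\convh}{convh}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf Worst-Case Optimal Simple Templates for Configuration-Constrained Tube MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper determines how many facets and vertices Configuration-Constrained Tube Model Predictive Control needs in the worst case when its template is generated by a simple polytope. Suppose that an uncertain linear system with $n\geq2$ states can contract an admissible convex body towards its centroid by the factor $1-\eps$, where $0<\eps\leq1/2$. We prove that it has a simple robust control invariant polytope with at most $(C/\eps)^{(n-1)/2}$ facets and at most $(Cn/\eps)^{(n-1)/2}$ vertices. Both bounds are optimal for all such $n$ and $\eps$, up to the absolute constant $C$. If the body is a polytope with $m$ facets, a random shift of these facets yields a simple invariant polytope with at most $(C\log(em/n)/\eps)^{n/2}$ vertices on average. The underlying approximation theorems hold for arbitrary convex bodies and polytopes. Analytic examples illustrate the results and show that the vertex lower bound can fail without simplicity.
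\end{abstract}

\section{Introduction}\label{sec:intro}
Tube Model Predictive Control (TMPC) enforces constraints under uncertainty by predicting sets that contain all possible future states. Its conservatism and its cost both depend on how these sets are represented, with rigid~\cite{Mayne2005}, homothetic~\cite{Langson2004} and elastic~\cite{Rakovic2016} tubes as the classical choices. Configuration-Constrained TMPC (CCTMPC)~\cite{Villanueva2024} describes every set both by $m$ half-spaces and by $v$ vertices, all linear in one parameter. Each vertex receives its own input, so no affine feedback law has to be fixed. The tracking controller of Badalamenti et al.~\cite{Badalamenti2024} uses this representation to handle additive and multiplicative uncertainty and changing references within one quadratic program (QP).

That controller presupposes a template that contains a robust control invariant (RCI) polytope, and its QP has a number of inequalities proportional to $mv$. It is therefore important to know how small such a template can be. Nonlinear programs and vertex-cutting procedures often find useful templates~\cite{Gupta2019,Badalamenti2025}, but they do not tell which size will suffice. Houska, M\"uller and Villanueva~\cite{Houska2026} recently proved that templates of arbitrary accuracy exist in every dimension, without claiming that their size is optimal.

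The geometric difficulty is to keep facets and vertices few at the same time. A convex body in $\R^n$ can be approximated to relative accuracy $\eps$ with $O(\eps^{-(n-1)/2})$ facets, or with that many vertices~\cite{Dudley1974,Bronshtein1975}. Arya, da~Fonseca and Mount~\cite{Arya2024} showed that the implied constant is $2^{O(n)}$. However, a polytope with $m$ facets can have on the order of $(m/n)^{\lfloor n/2\rfloor}$ vertices~\cite{McMullen1970}, so the resulting bound on the other description is exponential in $n^2$. Arya, Arya, da~Fonseca and Mount~\cite{Arya2022} obtained $O(\eps^{-(n-1)/2})$ faces in total, with the dimension treated as a constant. How CCTMPC scales with the number of states depends on the factor that this notation hides.

\subsubsection*{Contribution}
This paper settles the joint dependence on dimension and accuracy for templates generated by simple polytopes, which is the construction used in~\cite{Villanueva2024,Badalamenti2024}. Accuracy is measured by scaling about the centroid, with $n\geq2$ and $0<\eps\leq1/2$.

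Theorem~\ref{thm:polytope} shows that shifting the facets of \emph{any} polytope at random, by relative amounts of at most $\eps$, leaves at most $(C\log(em/n)/\eps)^{n/2}$ vertices on average. The ratio $m/n$ in the upper bound theorem is thus replaced by its logarithm divided by $\eps$, while the facet normals stay the same. Theorem~\ref{thm:body} shows that \emph{any} convex body has a simple approximation with
\begin{equation*}
m\leq(C/\eps)^{(n-1)/2}\qquad\text{and}\qquad v\leq(Cn/\eps)^{(n-1)/2}.
\end{equation*}
Theorem~\ref{thm:lower} shows that these two bounds are optimal up to $C$, and that the logarithm is necessary for $2n\leq m\leq e^n$. Consequently, for systems with contraction margin $\eps$, the worst-case value of the smallest admissible product $mv$ lies between $(c\sqrt n/\eps)^{n-1}$ and $(C\sqrt n/\eps)^{n-1}$.

The main step is a two-sided estimate for the determinants of the active rows at the vertices. Their sum is controlled by the volume of the polar polytope. The expected sum of their reciprocals is controlled by the volume of the polytope itself. Several ingredients have precedents. Random right-hand sides were used to bound two-dimensional shadows in~\cite{Kelner2006}, and perturbed convex hulls in fixed dimension were studied in~\cite{Devillers2016}. Volume products of polar caps are central to~\cite{Arya2022,Arya2024}. Our choice of normals is a variant of the economic cap covering~\cite{Ewald1970,Barany1988}, and its facet count is deduced from~\cite{Arya2024}. The vertex lower bounds adapt the classical volume argument for triangulations.

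Section~\ref{sec:tube} states the problem. Section~\ref{sec:main} proves the three theorems and transfers them to tracking CCTMPC in Corollaries~\ref{cor:mpc} and~\ref{cor:region}. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusions} discusses what remains open.

\textit{Notation}: The symbols $\I$, $\one$ and $\B$ stand for the identity matrix, the vector of ones and the Euclidean unit ball. The $i$-th row of $F$ is $F_i$, and $F_I$ collects the rows with indices in $I$. A convex body is a compact convex set with nonempty interior. The polar of $K$ is $K^\circ:=\{a\mid a^\top x\leq1\ \forall x\in K\}$. If $K$ has centroid $\bar x$, we write
\begin{equation*}
K_\eps:=\bar x+(1-\eps)(K-\bar x).
\end{equation*}
Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\section{Tube Model Predictive Control}\label{sec:tube}
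This section collects the definitions from~\cite{Villanueva2024,Badalamenti2024} that we need and explains why template design is an approximation problem.

\subsection{Uncertain linear systems}
We study systems
\begin{equation}\label{eq:system}
x^+=Ax+Bu+w
\end{equation}
with state $x\in\R^n$, $n\geq2$. The disturbance $w$ lies in a compact convex set $\mathcal W$, and $(A,B)$ lies in $\Delta:=\convh(\{(A_1,B_1),\ldots,(A_p,B_p)\})$. States and inputs must remain in closed convex sets $\mathcal X$ and $\mathcal U$. For $X\subseteq\R^n$, let
\begin{equation*}
\mathcal F(X):=\left\{X^+\subseteq\R^n\ \middle|\ \begin{aligned}&\forall x\in X\ \exists u\in\mathcal U:\ Ax+Bu+w\in X^+\\&\text{for all }(A,B)\in\Delta,\ w\in\mathcal W\end{aligned}\right\}.
\end{equation*}
A nonempty set $X\subseteq\mathcal X$ is RCI if $X\in\mathcal F(X)$. We quantify the slack in this condition as follows.

\begin{assumption}\label{ass:margin}
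The system has margin $\eps\in(0,1/2]$, meaning that some convex body $K\subseteq\mathcal X$ satisfies $K_\eps\in\mathcal F(K)$.
\end{assumption}

For $K=-K$, this is the usual $\lambda$-contractivity with $\lambda=1-\eps$~\cite{Blanchini2015}. Under Assumption~\ref{ass:margin}, every set $X$ with $K_\eps\subseteq X\subseteq K$ is RCI.

\subsection{Configuration-constrained polytopes}
Let $F\in\R^{m\times n}$ have nonzero rows, and set $X(y):=\{x\mid Fx\leq y\}$. A \emph{template} with $m$ facets and $v$ vertices consists of $F$, a cone $\mathcal E=\{y\mid Ey\leq0\}$, and matrices $V_1,\ldots,V_v$ such that
\begin{equation}\label{eq:double}
X(y)=\convh(\{V_1y,\ldots,V_vy\})\qquad\text{for all }y\in\mathcal E.
\end{equation}
We call a polytope $X(y)$ \emph{simple} if the rows that are active at any one of its points are linearly independent; the term in~\cite{Villanueva2024} is entirely simple. If $F_I$ has dependent rows, then $F_Ix=y_I$ is solvable only for $y$ in a null set. Hence the independence condition holds for almost all $y$.

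We call a template \emph{simple} if $\mathcal E$ has nonempty interior, so that the offsets can be varied independently. By~\cite[Theorems 1 and 2]{Villanueva2024}, a simple polytope $X(\sigma)$ with $v$ vertices generates a simple template with the same $F$, with $v$ vertex matrices, and with $\sigma\in\mathcal E$.

\subsection{Reference-tracking CCTMPC}
With vertex inputs $u=(u_1,\ldots,u_v)$ and $d_l:=\max_{w\in\mathcal W}F_lw$, define
\begin{equation}\label{eq:S}
\mathbb S:=\left\{(y,u,y^+)\ \middle|\ \begin{aligned}&F(A_iV_jy+B_iu_j)+d\leq y^+\quad\forall i,j,\\&y\in\mathcal E,\quad V_jy\in\mathcal X,\quad u_j\in\mathcal U\quad\forall j\end{aligned}\right\}.
\end{equation}
For $y\in\mathcal E$, the polytope $X(y)$ is RCI if and only if $(y,u,y)\in\mathbb S$ for some $u$~\cite[Corollary 4]{Villanueva2024}. We call a template \emph{admissible} if such a $y$ exists. This is Assumption~1 of~\cite{Badalamenti2024}. At the measured state $x$, the controller of that paper minimizes a reference-dependent cost subject to
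\begin{equation}\label{eq:mpc}
\begin{aligned}
&Fx\leq y^0,\qquad (y^{\rm s},u^{\rm s},y^{\rm s})\in\mathbb S,\\
&(y^t,u^t,y^{t+1})\in\mathbb S,\qquad t=0,\ldots,N-1,\\
&(y^N,u^N,\gamma y^N+(1-\gamma)y^{\rm s})\in\mathbb S,
\end{aligned}
\end{equation}
where $N$ is the horizon and $\gamma\in[0,1)$. These constraints do not involve the reference. They are infeasible at every state if the template is not admissible. If $(y,u,y)\in\mathbb S$, then the constant sequence $(y,u)$ satisfies them for every $x\in X(y)$.

\medskip\noindent
\textit{Problem Statement}: As functions of $n$ and $\eps$, find the smallest numbers $m$ and $v$ such that every system satisfying Assumption~\ref{ass:margin} has an admissible simple template with at most $m$ facets and $v$ vertices.

\section{Templates of optimal size}\label{sec:main}
We first choose the offsets for given normals and then choose the normals. Lower bounds and the consequences for~\eqref{eq:mpc} follow.

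\subsection{Random offsets}
Let $Z:=X(\one)$ be bounded. For $\eps\in(0,1)$ and a real number $k>1$, draw independent uniform variables $\xi_1,\ldots,\xi_m\in[0,1]$ and set
\begin{equation}\label{eq:offsets}
y_i:=1-\eps+\eps\,\xi_i^{1/k}.
\end{equation}
Then $(1-\eps)Z\subseteq X(y)\subseteq Z$ for every outcome, and $X(y)$ is almost surely simple. Let $v(y)$ be its number of vertices. Let $\nu(x)$ be the number of indices $i$ with $F_ix>1-\eps$.

\begin{lemma}\label{lem:random}
The offsets~\eqref{eq:offsets} satisfy
\begin{equation}\label{eq:key}
\mathbb E\big[v(y)^2\big]\leq n!\,\vol(Z^\circ)\left(\frac k\eps\right)^{n}\int_Z\binom{\nu(x)}{n}^{1/k}\mathrm dx.
\end{equation}
\end{lemma}
\noindent
\textit{Proof}: Let $\mathcal B$ be the family of $n$-element index sets $I$ with $D_I:=|\det F_I|>0$. Let $\mathcal V$ be the random subfamily for which $F_I^{-1}y_I\in X(y)$. Almost surely, its members correspond one-to-one to the vertices of $X(y)$.

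For $I\in\mathcal V$, the simplex spanned by the origin and the vectors $F_i^\top$, $i\in I$, has volume $D_I/n!$. It lies in $Z^\circ$ and in the normal cone of $X(y)$ at the corresponding vertex. Normal cones at different vertices have disjoint interiors, so $\sum_{I\in\mathcal V}D_I\leq n!\vol(Z^\circ)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
v(y)^2\leq n!\,\vol(Z^\circ)\sum_{I\in\mathcal V}\frac1{D_I}.
\end{equation}

We now bound the expectation of the last sum. For $x\in Z$, put
\begin{equation*}
t_i:=\max\{0,\ (F_ix-1+\eps)/\eps\}\in[0,1].
\end{equation*}
The density of $y_i$ at $F_ix$ is $kt_i^{k-1}/\eps$, and $\mathbb P(y_j\geq F_jx)=1-t_j^k$. For $I\in\mathcal B$, condition on $y_I$ and substitute $y_I=F_Ix$. The Jacobian is $D_I$, and points outside $Z$ do not contribute. Thus
\begin{equation}\label{eq:prob}
\frac{\mathbb P(I\in\mathcal V)}{D_I}=\left(\frac k\eps\right)^n\int_Z\ \prod_{i\in I}t_i^{k-1}\prod_{j\notin I}(1-t_j^k)\ \mathrm dx.
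\end{equation}
Fix $x\in Z$ and define $\pi_I:=\prod_{i\in I}t_i^k\prod_{j\notin I}(1-t_j^k)$. These numbers are probabilities of disjoint events, so their sum is at most one. At most $\binom{\nu(x)}n$ of them are nonzero. The integrand in~\eqref{eq:prob} is at most $\pi_I^{1-1/k}$, and H\"older's inequality gives
\begin{equation*}
\sum_{I\in\mathcal B}\pi_I^{1-1/k}\leq\binom{\nu(x)}n^{1/k}\Big(\sum_{I\in\mathcal B}\pi_I\Big)^{1-1/k}\leq\binom{\nu(x)}n^{1/k}.
\end{equation*}
Summing~\eqref{eq:prob} over $\mathcal B$ and taking expectations in~\eqref{eq:cs} proves~\eqref{eq:key}.
\qed

\medskip
The Blaschke--Santal\'o inequality states that $\vol(K)\vol(K^\circ)\leq\vol(\B)^2$ for every convex body $K$ with centroid $0$~\cite[Chapter 10]{Schneider2014}. Since $n!\leq2^n\Gamma(n/2+1)^2$, such a body satisfies
\begin{equation}\label{eq:santalo}
n!\,\vol(K)\vol(K^\circ)\leq(2\pi)^n.
\end{equation}

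\begin{theorem}\label{thm:polytope}
Let $F\in\R^{m\times n}$, let $K=X(\one)$ be a polytope with centroid $0$, and let $\eps\in(0,1)$. Draw $y$ as in~\eqref{eq:offsets} with $k=\log(em/n)$. Then $K_\eps\subseteq X(y)\subseteq K$, the polytope $X(y)$ is almost surely simple, and
\begin{equation}\label{eq:logbound}
\mathbb E[v(y)]\leq\sqrt{n\eps}\,\left(\frac{2\pi e\log(em/n)}{\eps}\right)^{n/2}.
\end{equation}
\end{theorem}
\noindent
\textit{Proof}: Boundedness implies $m>n$, hence $k>1$. Since $\binom mn\leq(em/n)^n=e^{kn}$, the integrand in~\eqref{eq:key} is at most $e^n$. It vanishes on $(1-\eps)K$, and the rest of $K$ has volume at most $n\eps\vol(K)$. Lemma~\ref{lem:random} and~\eqref{eq:santalo} give $\mathbb E[v(y)^2]\leq n\eps(2\pi ek/\eps)^n$, which implies~\eqref{eq:logbound}.
\qed

\medskip
Every full-dimensional polytope has the required form after a translation and a scaling of its rows. If the origin is an interior point other than the centroid, the same proof bounds the vertices of a polytope between $(1-\eps)K$ and $K$. The right-hand side of~\eqref{eq:logbound} is then multiplied by $(\vol(K)\vol(K^\circ))^{1/2}/\vol(\B)$.

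\begin{remark}
For fixed $F$, the offset space splits into regions on which the vertices are linear in $y$; see~\cite{Loechner1997} and~\cite[Remark 1]{Badalamenti2024}. A region can carry on the order of $(m/n)^{\lfloor n/2\rfloor}$ vertices. By Theorem~\ref{thm:polytope}, every full-dimensional polytope $X(y)$ is nevertheless within relative distance $\eps$ of a polytope from a full-dimensional region whose vertex count obeys the bound in~\eqref{eq:logbound}.
\end{remark}

\subsection{Choice of the facet normals}
For a general convex body, combining Theorem~\ref{thm:polytope} with the optimal number of facets would leave a factor $\log(1/\eps)$ in the base. To remove it, we use Lemma~\ref{lem:random} with $k=n$ and choose normals whose caps have small total volume. The following result is needed only to count these normals.

\begin{proposition}[{\cite[Theorem 1]{Arya2024}}]\label{prop:cover}
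Let $K$ be a convex body with centroid $0$, and let $\eta\in(0,1]$. Then $K$ is covered by at most $(C/\eta)^{(n-1)/2}$ sets $s_j+S_j$, where each $S_j=-S_j$ is a convex body and $s_j+2S_j\subseteq(1+\eta)K$.
\end{proposition}

\begin{lemma}\label{lem:caps}
Let $K$ be a convex body with centroid $0$, and let $\eta\in(0,1/12]$. There is a matrix $F$ with $m\leq(C/\eta)^{(n-1)/2}$ rows such that $Z=X(\one)$ satisfies $(1-5\eta)K\subseteq Z\subseteq K$ and
\begin{equation}\label{eq:caps}
\sum_{i=1}^m\vol\big(\{x\in Z\mid F_ix>1-\eta\}\big)\leq2n\eta\,42^n\vol(K).
\end{equation}
\end{lemma}
\noindent
\textit{Proof}: For $z\in K$, define
\begin{gather*}
\delta(z):=1-\min\{t\geq0\mid z\in tK\},\\
M(z):=(K-z)\cap(z-K),\qquad\varphi(z):=\vol(M(z))^{1/n}.
\end{gather*}
The set $z+M(z)$ is the Macbeath region of $z$~\cite{Macbeath1952}. The depth $\delta$ is concave on $K$. So is $\varphi$, by the Brunn--Minkowski inequality and the inclusion $M(\theta z+(1-\theta)z')\supseteq\theta M(z)+(1-\theta)M(z')$. Since $z\pm M(z)\subseteq K$, every affine function $g$ that is nonnegative on $K$ satisfies
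\begin{equation}\label{eq:harnack}
\tfrac23g(z)\leq g(x)\leq\tfrac43g(z)\qquad\text{for all }x\in z+\tfrac13M(z).
\end{equation}

\emph{Construction.} Let $\Sigma$ be the boundary of $(1-\eta)K$, on which $\delta=\eta$. Choose a maximal family $z_1,\ldots,z_m\in\Sigma$ for which the sets $z_i+\frac13M(z_i)$ are pairwise disjoint. It is finite, because these sets lie in $K$ and contain balls of a common positive radius. By concavity, there are affine functions $g_i'$ and $g_i''$ with
\begin{equation*}
g_i'\geq\delta/\eta\quad\text{and}\quad g_i''\geq\varphi/\varphi(z_i)\quad\text{on }K,\qquad g_i'(z_i)=g_i''(z_i)=1.
\end{equation*}
Put $g_i:=g_i'+g_i''$. We have $g_i(0)\geq1/\eta>5$. Since $z_i/(1-\eta)\in K$, we also have $2=g_i(z_i)\geq\eta g_i(0)$. Define the nonzero rows $F_i$ by
\begin{equation*}
F_ix:=\frac{g_i(0)-g_i(x)}{g_i(0)-5},\qquad\text{so that}\qquad Z=\{x\mid g_i(x)\geq5\ \ \forall i\}.
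\end{equation*}

\emph{Inclusions.} On $(1-5\eta)K$ we have $g_i\geq\delta/\eta\geq5$, so this set lies in $Z$. If $z\in\Sigma$, then by maximality $z+\frac13M(z)$ meets some $z_i+\frac13M(z_i)$. Applying~\eqref{eq:harnack} at a common point gives $g_i(z)\leq2g_i(z_i)=4$, so $z\notin Z$. The convex set $Z$ contains $0$ and misses $\Sigma$. Hence $Z\subseteq K$.

\emph{Cap volumes.} If $F_ix>1-\eta$, then $g_i(x)<5+\eta(g_i(0)-5)\leq7$. The $i$-th set in~\eqref{eq:caps} therefore lies in the convex body $G_i:=\{x\in K\mid g_i(x)\leq7\}$. We use the averaging argument of~\cite{Stein1956}. By Fubini's theorem,
\begin{equation*}
\int_{G_i}\vol\big(G_i\cap(2z-G_i)\big)\,\mathrm dz=2^{-n}\vol(G_i)^2.
\end{equation*}
Since $G_i\cap(2z-G_i)\subseteq z+M(z)$, some $z\in G_i$ satisfies $\vol(G_i)\leq2^n\varphi(z)^n$. At this point, $\varphi(z)\leq g_i''(z)\varphi(z_i)\leq7\varphi(z_i)$. Thus
\begin{equation}\label{eq:capM}
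\vol(G_i)\leq14^n\vol(M(z_i)).
\end{equation}
By~\eqref{eq:harnack}, $\delta\leq\eta g_i'\leq2\eta$ on $z_i+\frac13M(z_i)$. These sets are disjoint, and the part of $K$ where $\delta\leq2\eta$ has volume at most $2n\eta\vol(K)$. Hence $\sum_i\vol(M(z_i))\leq2n\eta\,3^n\vol(K)$. Together with~\eqref{eq:capM}, this proves~\eqref{eq:caps}.

\emph{Number of rows.} Apply Proposition~\ref{prop:cover} to $(1-\eta)K$, so that $s_j+2S_j\subseteq K$. If $z_i\in s_j+S_j$, then $S_j\subseteq M(z_i)$. For fixed $j$, the corresponding sets $z_i+\frac13S_j$ are therefore disjoint, and they lie in $s_j+\frac43S_j$. There are at most $4^n$ of them. This gives $m\leq4^n(C/\eta)^{(n-1)/2}$, and $4^n$ can be absorbed into $C$ because $n\geq2$.
\qed

\begin{theorem}\label{thm:body}
For every $n\geq2$, every convex body $K\subseteq\R^n$ and every $\eps\in(0,1/2]$, there is a simple polytope $X(y)$ with $K_\eps\subseteq X(y)\subseteq K$ whose numbers of inequalities and vertices satisfy
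\begin{equation}\label{eq:upper}
m\leq\left(\frac C\eps\right)^{(n-1)/2},\qquad v\leq\left(\frac{Cn}\eps\right)^{(n-1)/2}.
\end{equation}
\end{theorem}
\noindent
\textit{Proof}: Translate the centroid to the origin, and take $F$ and $Z$ from Lemma~\ref{lem:caps} with $\eta=\eps/6$. Draw $y$ as in~\eqref{eq:offsets}, with $\eta$ in place of $\eps$ and with $k=n$. The inclusions hold because $(1-\eta)(1-5\eta)\geq1-\eps$.

Since $\binom{\nu}{n}^{1/n}\leq\nu$, the integral in~\eqref{eq:key} is at most the sum in~\eqref{eq:caps}. Moreover, $Z^\circ\subseteq2K^\circ$. With~\eqref{eq:santalo}, we obtain
\begin{align*}
\mathbb E\big[v(y)^2\big]&\leq n!\,2^n\vol(K^\circ)\left(\frac n\eta\right)^n2n\eta\,42^n\vol(K)\\
&\leq336\pi n^2\left(\frac{168\pi n}{\eta}\right)^{n-1}\leq\left(\frac{Cn}\eps\right)^{n-1}.
\end{align*}
Some outcome is therefore simple and satisfies~\eqref{eq:upper}.
\qed

\begin{remark}
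Each vertex of a simple polytope lies in $2^n$ faces. The total number of faces in Theorem~\ref{thm:body} is thus also at most $(Cn/\eps)^{(n-1)/2}$. For fixed $n$, this recovers the bound of~\cite{Arya2022}.
\end{remark}

\subsection{Lower bounds}
The lower bounds allow any facet normals. They rest on the fact that a simple template triangulates the polar of each of its members.

\begin{lemma}\label{lem:polar}
Consider a simple template with $v$ vertices, and let $y\in\mathcal E$ be such that $0$ is interior to $X(y)$. Then there are $x\in X(y)$ and $a_1,\ldots,a_n\in X(y)^\circ$ with $a_i^\top x=1$ for all $i$ and
\begin{equation}\label{eq:polar}
n!\,\vol(X(y)^\circ)\leq v\,\big|\det[a_1\ \cdots\ a_n]\big|.
\end{equation}
\end{lemma}
\noindent
\textit{Proof}: The interior of $\mathcal E$ is dense in $\mathcal E$. Hence $y$ is a limit of parameters $y'\in\mathcal E$ for which $X(y')$ is simple. By~\eqref{eq:double}, these polytopes have at most $v$ vertices. After passing to a subsequence, the family $\mathcal V$ of active index sets at their vertices is constant. The cones generated by $F_i^\top$, $i\in I$, for $I\in\mathcal V$ are the normal cones at these vertices, so they cover $\R^n$. In the limit, $x_I:=F_I^{-1}y_I\in X(y)$ for all $I\in\mathcal V$.

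All $y_i$ are positive, and $F_i^\top/y_i\in X(y)^\circ$. Every $a\in X(y)^\circ$ can be written as $\sum_{i\in I}\theta_iF_i^\top/y_i$ with $I\in\mathcal V$ and $\theta\geq0$. Then $\sum_i\theta_i=a^\top x_I\leq1$. Thus $X(y)^\circ$ is covered by at most $v$ simplices, each spanned by $0$ and the vectors $F_i^\top/y_i$, $i\in I$. The one of largest volume gives~\eqref{eq:polar}.
\qed

\begin{theorem}\label{thm:lower}
Let $n\geq2$ and $\eps\in(0,1/2]$.

$(i)$ If a simple template has a member $X(y)$, $y\in\mathcal E$, with $\B_\eps\subseteq X(y)\subseteq\B$, then
\begin{equation}\label{eq:lower}
m\geq\left(\frac c\eps\right)^{(n-1)/2},\qquad v\geq\left(\frac{cn}\eps\right)^{(n-1)/2}.
\end{equation}

$(ii)$ For every integer $m_0$ with $2n\leq m_0\leq e^n$, there is a full-dimensional polytope $K=-K$ with at most $m_0$ facets such that every simple template with a member between $K_\eps$ and $K$ has $v\geq(c\log(em_0/n))^{n/2}$.
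\end{theorem}
\noindent
\textit{Proof}: Let $\Pi$ be a product of $q$ Euclidean unit balls whose dimensions $n_1,\ldots,n_q$ are at least $l$ and sum to $n$. We first show that $(1-\tau)\Pi\subseteq X(y)\subseteq\Pi$, with $\tau\in(0,1)$ and $y\in\mathcal E$, implies
\begin{equation}\label{eq:product}
v\geq(1-\tau)^n\,(l/6)^{n/2}\,\tau^{-(n-q)/2}.
\end{equation}
Denote the blocks of a vector $b$ by $b^j$. Then $\Pi^\circ=\{b\mid\sum_j\norm{b^j}\leq1\}$. Let $\omega_s$ be the volume of the $s$-dimensional unit ball. The inscribed cube gives $\omega_s\geq(2/\sqrt s)^s$, and $s!\geq(s/e)^s$, so $s!\,\omega_s\geq(s/2)^{s/2}$. Consequently,
\begin{equation}\label{eq:volpolar}
n!\vol(X(y)^\circ)\geq n!\vol(\Pi^\circ)=\int_{\R^n}e^{-\sum_j\norm{b^j}}\,\mathrm db=\prod_jn_j!\,\omega_{n_j}\geq(l/2)^{n/2}.
\end{equation}

Take $x$ and $a_1,\ldots,a_n$ from Lemma~\ref{lem:polar}. In each block, choose a unit vector $e^j$ with $x^j=\norm{x^j}e^j$. Fix $i$ and put $b:=(1-\tau)a_i\in\Pi^\circ$. Let $\alpha_j$ and $\beta_j$ be the lengths of the components of $b^j$ parallel and orthogonal to $e^j$. Then $1\geq\sum_j\alpha_j\geq b^\top x=1-\tau$, and therefore
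\begin{equation*}
\sum_j\alpha_j^2\leq1,\qquad\sum_j\beta_j^2\leq2\sum_j\big(\norm{b^j}-\alpha_j\big)\leq2\tau.
\end{equation*}
After stretching the $n-q$ orthogonal directions by $\tau^{-1/2}$, every vector $(1-\tau)a_i$ has length at most $\sqrt3$. Hadamard's inequality gives
\begin{equation*}
(1-\tau)^n\big|\det[a_1\ \cdots\ a_n]\big|\leq3^{n/2}\tau^{(n-q)/2}.
\end{equation*}
Together with~\eqref{eq:polar} and~\eqref{eq:volpolar}, this proves~\eqref{eq:product}.

$(i)$ With $q=1$, $l=n$ and $\tau=\eps$, we get $v\geq(n/24)^{n/2}\eps^{-(n-1)/2}$, which implies the vertex bound. The facet bound is classical. Normalize the rows to unit length, so that $y_i\geq1-\eps$. No point of the unit sphere is interior to $X(y)$, so the $m$ spherical caps $F_ix\geq1-\eps$ cover the sphere. Each cap projects into a ball of radius $\sqrt{2\eps}$ and has area at most $(1-\eps)^{-1}\omega_{n-1}(2\eps)^{(n-1)/2}$. The sphere has area at least $2\omega_{n-1}$. Hence $m\geq(2\eps)^{-(n-1)/2}$.

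$(ii)$ Put $L:=\log(em_0/n)$. If $L<8$, take a cube; the claim is then trivial for $c\leq1/8$. Otherwise, let $l:=\lfloor L/8\rfloor$, so that $L/16\leq l\leq n$. Split $n$ into blocks with $l\leq n_j<2l$. The unit sphere of block $j$ has a $\frac12$-net with at most $5^{n_j}$ points. Imposing $|a^\top x^j|\leq\frac12$ for all blocks and all their net points $a$ defines a symmetric polytope $K$ with $\frac12\Pi\subseteq K\subseteq\Pi$. It has at most $2n5^{2l}\leq ne^{L-1}=m_0$ facets. A set between $K_\eps$ and $K$ lies between $\frac14\Pi$ and $\Pi$. Thus~\eqref{eq:product} with $\tau=3/4$ gives $v\geq(l/96)^{n/2}\geq(cL)^{n/2}$.
\qed

\subsection{Consequences for the tracking controller}
The following corollary answers the Problem Statement, up to the absolute constants.

\begin{corollary}\label{cor:mpc}
Let $n\geq2$ and $\eps\in(0,1/2]$.

$(i)$ Under Assumption~\ref{ass:margin}, there is an admissible simple template satisfying~\eqref{eq:upper} for which~\eqref{eq:mpc} is feasible at every $x\in K_\eps$, for all $N$ and $\gamma$.

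$(ii)$ If the body $K$ in Assumption~\ref{ass:margin} is a polytope with $m$ facets, the same feasibility is achieved by a simple template with the facet normals of $K$ and with $v$ bounded by the right-hand side of~\eqref{eq:logbound}.

$(iii)$ There is a system satisfying Assumption~\ref{ass:margin} for which every admissible simple template satisfies~\eqref{eq:lower}.
\end{corollary}
\noindent
\textit{Proof}: For $(i)$ and $(ii)$, Theorems~\ref{thm:body} and~\ref{thm:polytope} provide a simple polytope $X(y)$ of the stated size between $K_\eps$ and $K$. It is RCI and belongs to the simple template that it generates. Hence $(y,u,y)\in\mathbb S$ for some $u$, and the constant sequence satisfies~\eqref{eq:mpc} on $X(y)\supseteq K_\eps$.

For $(iii)$, take $A=0$, $B=0$, $\mathcal X=\B$ and $\mathcal W=\B_\eps$. Assumption~\ref{ass:margin} holds with $K=\B$. Every RCI set lies between $\B_\eps$ and $\B$, so Theorem~\ref{thm:lower}$(i)$ applies.
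\qed

\medskip
Once~\eqref{eq:mpc} is feasible, it stays feasible in closed loop under arbitrary reference changes~\cite[Corollary 1(i)]{Badalamenti2024}. The next result shows that the feasible region can be made nearly maximal. Its hypothesis does not refer to a centroid.

\begin{corollary}\label{cor:region}
Let $\mathcal X$ be a convex body. Suppose that a nonempty compact convex set $K^-$ and a number $\rho>0$ satisfy
\begin{equation*}
K^+:=K^-+\rho(\mathcal X-\mathcal X)\subseteq\mathcal X,\qquad K^-\in\mathcal F(K^+).
\end{equation*}
Let $R$ be a compact convex RCI set, and let $\theta\in(0,1]$. Then there is a simple template satisfying~\eqref{eq:upper} with $\eps=\theta\rho$ such that, for all $N$ and $\gamma$, every point of $R$ is within distance $\theta\operatorname{diam}(\mathcal X)$ of a state at which~\eqref{eq:mpc} is feasible.
\end{corollary}
\noindent
\textit{Proof}: Comparing the widths of $K^+$ and $\mathcal X$ gives $\rho\leq1/2$. Put
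\begin{equation*}
K:=(1-\theta)R+\theta K^+,\qquad Y:=(1-\theta)R+\theta K^-.
\end{equation*}
The set $K$ is a convex body in $\mathcal X$; let $\bar x$ be its centroid. Taking convex combinations of the inputs for $R$ and $K^+$ shows that $Y\in\mathcal F(K)$. Moreover,
\begin{equation*}
Y+\eps(K-\bar x)\subseteq Y+\eps(\mathcal X-\mathcal X)=K=K_\eps+\eps(K-\bar x).
\end{equation*}
Comparing support functions gives $Y\subseteq K_\eps$. Thus Assumption~\ref{ass:margin} holds, and Corollary~\ref{cor:mpc}$(i)$ gives feasibility on $Y$. Every point of $R$ is within distance $\theta\operatorname{diam}(\mathcal X)$ of $Y$.
\qed

\medskip
If $\mathcal U$ is also compact, the maximal RCI set is compact and convex~\cite{Blanchini2015}, and it can be taken as $R$.

\section{Examples}\label{sec:examples}
Three analytic examples clarify the scope of the lower bounds. The first two have no constraints, and the third drops simplicity.

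\subsection{Multiplicative uncertainty}
Let $\eps\leq1/6$. Choose orthogonal matrices $O_1,\ldots,O_p$ such that every orthogonal matrix is within distance $\eps$ of one of them in the spectral norm. Consider~\eqref{eq:system} with
\begin{equation*}
A_i=(1-2\eps)O_i,\qquad B_i=0,\qquad\mathcal W=\eps\B,\qquad\mathcal X=\R^n.
\end{equation*}
Assumption~\ref{ass:margin} holds with $K=\B$. Let $X(y)$ be an RCI polytope, and let $x^*$ be one of its points of largest norm $\varrho>0$. The polytope contains all points $A_ix^*$, so its support function is at least $(1-2\eps)(1-\eps)\varrho$ on the unit sphere. Hence $(1-3\eps)\B\subseteq X(y/\varrho)\subseteq\B$. By Theorem~\ref{thm:lower}$(i)$, every admissible simple template satisfies~\eqref{eq:lower}. The worst case thus also occurs for an unconstrained, quadratically stable system with sufficiently many vertex models.

\subsection{Damped oscillators}
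Exponential growth can occur even for a single known matrix.

\begin{proposition}\label{prop:det}
Consider a simple template. If $y\in\mathcal E$, the origin is interior to $X(y)$, and $AX(y)\subseteq X(y)$, then $v\geq|\det(\I-A)|$.
\end{proposition}
\noindent
\textit{Proof}: A convex body $G$ that contains translates of the segments $[0,b_1],\ldots,[0,b_n]$ satisfies $n!\vol(G)\geq|\det[b_1\ \cdots\ b_n]|$. Indeed, for $b_1\neq0$, the length of the chords parallel to $b_1$ is a concave function on the orthogonal projection $G'$ of $G$ along $b_1$. Hence $\vol(G)\geq\norm{b_1}\vol_{n-1}(G')/n$, and the claim follows by induction on $n$.

Take $G=X(y)^\circ$ and the vectors $a_i$ from Lemma~\ref{lem:polar}. Invariance gives $A^\top a_i\in G$, so we may use $b_i=(\I-A^\top)a_i$. By~\eqref{eq:polar}, the determinant of the $a_i$ is nonzero, and dividing by its absolute value proves the result.
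\qed

\medskip
Equality holds for a cube with $A=-\I$, and for a simplex whose vertices are permuted cyclically by $A$. The case $A=-\I$ is the theorem of B\'ar\'any and Lov\'asz~\cite{Barany1982} that symmetric simple polytopes have at least $2^n$ vertices.

As an application, let $A$ describe $n/2$ damped oscillators with eigenvalues $\varrho e^{\pm\mathrm i\vartheta_j}$, $0<\varrho<1$. Suppose that $t\vartheta_j\in[2\pi/3,4\pi/3]$ for some integer $t\geq1$ and all $j$. Proposition~\ref{prop:det}, applied to $A^t$, gives $v\geq(1+\varrho^t+\varrho^{2t})^{n/2}$ in every coordinate system.

\subsection{Templates that are not simple}
Any polytope $X(\one)$ with vertices $x_1,\ldots,x_v$ defines a homothetic template, with
\begin{equation*}
\mathcal E=\{Fz+\alpha\one\mid z\in\R^n,\ \alpha\geq0\},\qquad V_j(Fz+\alpha\one)=z+\alpha x_j.
\end{equation*}
Such a template need not be simple. For ellipsoids, this removes the factor $n^{(n-1)/2}$.

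\begin{proposition}\label{prop:tower}
For $n\geq2$ and $\eps\in(0,1/2]$, there is a polytope between $\B_\eps$ and $\B$ with at most $(C/\eps)^{(n-1)/2}$ facets and at most that many vertices.
\end{proposition}
\noindent
\textit{Proof}: We use the tower of planar norms of Ben-Tal and Nemirovski~\cite{BenTal2001}, with an accuracy that depends on the level. For $h\geq1$, put $k_h:=\lceil h/\sqrt\eps\rceil$. Let $|\cdot|_h$ be the planar norm whose unit ball is the regular $4k_h$-gon inscribed in the unit circle with vertices on both axes. Start with the $n$ coordinates, each normed by its absolute value. In round $h$, merge the blocks in pairs, leaving at most one unmatched. Give a merged block $(x',x'')$ the norm $|(\norm{x'}',\norm{x''}'')|_h$, where $\norm{\cdot}'$ and $\norm{\cdot}''$ are the norms of its two parts.

The final unit ball lies in $\B$. It contains $\B_\eps$, because
\begin{equation*}
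\prod_h\cos\frac{\pi}{4k_h}\geq1-\frac{\pi^2\eps}{32}\sum_{h\geq1}\frac1{h^2}\geq1-\eps.
\end{equation*}
The polygon has $k_h$ edges and $k_h+1$ vertices in the nonnegative quadrant. A merge of unit balls with $m',m''$ facets and $v',v''$ vertices therefore has at most $k_hm'm''$ facets and $(k_h+1)v'v''$ vertices. There are $n-1$ merges, of which at most $n2^{1-h}$ occur in round $h$. Since $k_h+1\leq3h/\sqrt\eps$, both final counts are at most
\begin{equation*}
2^n\left(\frac3{\sqrt\eps}\right)^{n-1}\exp\Big(n\sum_{h\geq1}2^{1-h}\log h\Big).
\end{equation*}
The series converges, which proves the claim.
\qed

\subsection{Computational aspects}
Each copy of $\mathbb S$ in~\eqref{eq:mpc} contains $pmv$ propagation inequalities. By Corollary~\ref{cor:mpc}, a simple template with $mv\leq(C\sqrt n/\eps)^{n-1}$ is available under Assumption~\ref{ass:margin}, and some systems require $mv\geq(c\sqrt n/\eps)^{n-1}$ for every admissible simple template.

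Theorem~\ref{thm:polytope} also gives a direct design procedure when a polytope satisfying Assumption~\ref{ass:margin} and its centroid are known, as in the symmetric case. One draws the offsets~\eqref{eq:offsets} and enumerates the vertices. By Markov's inequality, their number is at most twice the bound~\eqref{eq:logbound} with probability at least $1/2$. Since the polytope is simple, reverse search lists them in $O(mnv)$ arithmetic operations from an initial vertex~\cite{Avis1992}.

For example, if a set recursion of depth $T$ with $p\geq2$ models produces $m\leq m_0p^T$ inequalities, the upper bound theorem allows a vertex count that is exponential in $T$. The bound~\eqref{eq:logbound} grows only like $T^{n/2}$. Similarly, for fixed $\eps$ and $m$ polynomial in $n$, it gives $2^{O(n\log\log n)}$ vertices in place of $2^{O(n\log n)}$. The constants have not been optimized, and no efficient implementation of Lemma~\ref{lem:caps} is claimed.

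\section{Conclusions}\label{sec:conclusions}
For systems with contraction margin $\eps$, this paper has determined the worst-case size of an admissible simple CCTMPC template, jointly in $n$ and $\eps$ and up to an absolute constant in the base. Theorems~\ref{thm:body} and~\ref{thm:lower} give $(\Theta(1/\eps))^{(n-1)/2}$ facets and $(\Theta(n/\eps))^{(n-1)/2}$ vertices. Theorem~\ref{thm:polytope} converts a given contractive polytope into a template by changing only its offsets, and Corollary~\ref{cor:region} gives nearly maximal feasible regions under a strict invariance condition.

Two limitations remain. First, our templates are adapted to one invariant set. They guarantee feasibility for every reference, but not a near-optimal steady-state set for each of them. Second, the vertex lower bound concerns simple templates. Proposition~\ref{prop:tower} removes the factor $n^{(n-1)/2}$ for ellipsoids, and we do not know whether templates that are not simple can do so for all convex bodies.

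\end{document}
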